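# Hereditary algebras classify the direct factors of Gaussian precision cones on homogeneous graphs with permutation symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision matrices of a graphical Gaussian model on a homogeneous graph with permutation symmetries form a homogeneous cone. We determine which homogeneous cones occur as direct factors of such cones. They are exactly the cones attached to finite-dimensional hereditary real algebras, and we give a complete invariant for them, computed from the representations of stabilizer subgroups. The class is closed under duality and is finite in each dimension. It contains every homogeneous cone of dimension at most 11, apart from one explicit one-parameter family, and every irreducible symmetric cone except the octonionic one. Infinitely many members of that family, and the octonionic cone, do occur as direct factors when the graph is not required to be homogeneous.

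**Keywords:** colored graphical models; homogeneous cones; homogeneous graphs; permutation symmetry; quivers; hereditary algebras

## 1. Introduction

A simple undirected graph $\mathcal G$ on $\{1,\dots,p\}$ and a subgroup $\Gamma\subset\mathrm{Aut}(\mathcal G)$ define a centered Gaussian model, called an RCOP model by Højsgaard and Lauritzen [1]. Identify permutations with permutation matrices and put
$$
\mathcal Z_{\mathcal G}^\Gamma=\{x\in \mathrm{Sym}(p,\mathbb R):\ x_{ij}=0\text{ if } i\ne j,\ i\not\sim j;\quad gxg^\top=x\text{ for } g\in\Gamma\}.
$$
The precision matrix ranges over the cone $\mathcal P_{\mathcal G}^\Gamma$ of positive definite elements of this space. The graph is *homogeneous* if it is decomposable and has no induced path on four vertices [2]. Graczyk, Ishi and Kołodziejek [3] found that $\mathcal P_{\mathcal G}^\Gamma$ is then a homogeneous cone, and they used this to evaluate the Diaconis–Ylvisaker normalizing constant. We ask the converse question: which homogeneous cones do these models produce?

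The answer is known when only one of the two constraints is present. For a complete graph one obtains products of cones of positive definite matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$, by Andersson [4]; see also [5]. For the trivial group, the cones were characterized by Ishi [6]. Chojecki, Graczyk, Ishi and Kołodziejek [7] recently extended the integral formulas to a class containing all decomposable RCOP models. As far as we know, the cones produced by the two constraints together have not been determined.

We show that the direct factors of these cones correspond to hereditary algebras. In particular every finite acyclic quiver occurs, whereas the trivial group gives only rooted forests. The class contains all the cones of dimension at most 10, classified by Kaneyuki and Tsuji [8].

Oriented graphs and partial orders have been used to describe homogeneous cones by Yamasaki and Nomura [9] and by Andersson and Wojnar [10]. Path algebras were used to construct metric nilpotent Lie algebras by Mizoguchi and Tamaru [11]. Our realization of a given algebra uses a chain of finite groups with prescribed branching, modeled on Bratteli's chains of matrix algebras [12].

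## 2. Main results

A *cone* is a nonempty open convex cone containing no line, and $\cong$ denotes linear isomorphism of cones. We call $\Omega$ a *direct factor* of $\mathcal P$ if $\mathcal P\cong\Omega$ or $\mathcal P\cong\Omega\times\Omega'$. A *face* of $\mathcal P$ means the relative interior of a nonzero face of its closure. A *signed symmetry group* of $\mathcal G$ is a group of signed permutation matrices whose underlying permutations lie in $\mathrm{Aut}(\mathcal G)$. The definition of $\mathcal P_{\mathcal G}^\Gamma$ applies to such groups without change.

We first recall Vinberg's construction [13]. By a *graded algebra* $N$ we mean Euclidean spaces $N_{lk}$, $1\le k<l\le r$, with associative bilinear products $N_{lk}\times N_{kj}\to N_{lj}$. For $a\in N_{lj}$ and $b\in N_{kj}$ with $k<l$, define $ab^*\in N_{lk}$ by $(ab^*|c)=(a|cb)$. Let $\Omega(N)\subset\mathbb R^r\oplus\bigoplus N_{lk}$ be the set of points
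$$
x_{kk}=t_k^2+\sum_{j<k}|t_{kj}|^2,\qquad x_{lk}=t_kt_{lk}+\sum_{j<k}t_{lj}t_{kj}^*\qquad (t_k>0,\ t_{lk}\in N_{lk}).
$$
Put $N_{lk}=0$ for $l<k$. An isomorphism $N\cong N'$ consists of a permutation $\sigma$ of the indices and isometries of $N_{lk}$ onto $N'_{\sigma(l)\sigma(k)}$, $l\neq k$, that preserve products. It induces $\Omega(N)\cong\Omega(N')$.

A *species* $S=(K_k,M_{lk})$ consists of algebras $K_1,\dots,K_r$, each isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$, and finite-dimensional $K_l$–$K_k$-bimodules $M_{lk}$, $k<l$, on which $\mathbb R$ acts centrally. Its tensor algebra is $A=\bigoplus_{k\le l}A_{lk}$, where $A_{kk}=K_k$ and
$$
A_{lk}=\bigoplus_{k=k_0<\dots<k_m=l}M_{k_mk_{m-1}}\otimes_{K_{k_{m-1}}}\cdots\otimes_{K_{k_1}}M_{k_1k_0}\qquad(k<l).
$$
These are the basic finite-dimensional hereditary real algebras (see [14]); we use this fact only for the name. If all $K_k=\mathbb R$, then $S$ is an acyclic quiver with $\dim M_{lk}$ arrows from $k$ to $l$, and $A$ is its path algebra.

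A bimodule is *Euclidean* if it carries a real inner product invariant under scalars of norm one on both sides. Such an inner product exists by averaging. It is unique up to a bimodule automorphism, because two of them differ by a positive operator whose square root commutes with both actions. On a tensor product over $K$ of Euclidean bimodules we put
$$
(a\otimes b\,|\,a'\otimes b')=\sum_u(au|a')\,(b|ub'),\tag{1}
$$
where $u$ runs over an orthonormal basis of $K$ containing $1$. If $(a_s)$ and $(b_t)$ are $K$-bases such that $(a_su)$ and $(ub_t)$ are orthonormal, then (1) makes $(a_su\otimes b_t)$ an orthonormal basis. The construction is associative, since both bracketings of a triple product give $\sum_{u,v}(au|a')(bv|ub')(c|vc')$.

Thus the $A_{lk}$, $k<l$, with the sums taken orthogonal, form a graded algebra $N(S)$. We write $\Omega(S)=\Omega(N(S))$ and call a cone *hereditary* if it is isomorphic to some $\Omega(S)$. For a quiver, the nontrivial paths form an orthonormal basis of $N(S)$.

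**Theorem 1.** *Every $\Omega(S)$ is a homogeneous cone. For a cone $\Omega$ the following are equivalent.*

- (a) *$\Omega$ is hereditary.*
- (b) *$\Omega\cong\mathcal P_{\mathcal G}^\Gamma$ for a homogeneous graph $\mathcal G$ and a signed symmetry group $\Gamma$.*
- (c) *$\Omega$ is a direct factor of $\mathcal P_{\mathcal G}^\Gamma$ for a homogeneous graph $\mathcal G$ and a group $\Gamma\subset\mathrm{Aut}(\mathcal G)$.*
- (d) *$\Omega$ is isomorphic to a face of $\mathcal P_{\mathcal G}^\Gamma$ for some $\mathcal G$ and $\Gamma$ as in* (c).

Section 4 computes the species of a given model. It also shows that "direct factor" cannot be replaced by "isomorphic" in (c).

Call an index $k$ *inner* if $M_{lk}\ne0$ and $M_{kj}\neq0$ for some $l$ and $j$. The *reduction* of $S$ is obtained by replacing $K_k$ with $\mathbb R$ at every other index. An isomorphism of species is a permutation of the indices together with compatible isomorphisms of the algebras and the bimodules.

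**Theorem 2.** *One has $\Omega(S)\cong\Omega(S')$ if and only if the reductions of $S$ and $S'$ are isomorphic.*

For $0\le\lambda\le1$, let $\Omega_\lambda=\Omega(N)$, where $r=3$, the product is scalar multiplication, and
$$
N_{32}=\mathbb C,\qquad N_{31}=\mathbb C^2,\qquad N_{21}=\mathbb R\,(1,0)+\mathbb R\,(i\lambda,\sqrt{1-\lambda^2}).
$$
This is the known continuous family of homogeneous cones of dimension 11; see [8, 9].

**Theorem 3.**

- (i) *The dual of a hereditary cone is hereditary. Each dimension contains only finitely many hereditary cones up to isomorphism.*
- (ii) *A homogeneous cone of dimension at most 11 is hereditary if and only if it is not isomorphic to an $\Omega_\lambda$ with $0<\lambda<1$.*
- (iii) *An irreducible symmetric cone is hereditary if and only if it is not isomorphic to $\mathrm{Herm}^+(3,\mathbb O)$.*

The finiteness in (i) and the exceptions in (ii) and (iii) depend on the homogeneity of the graph.

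**Theorem 4.**

- (i) *For every prime $q\equiv3\pmod 4$, the cone $\Omega_{1/\sqrt q}$ is a direct factor of $\mathcal P_{\mathcal G}^\Gamma$ for a decomposable graph $\mathcal G$ and a group $\Gamma\subset\mathrm{Aut}(\mathcal G)$.*
- (ii) *The cone $\mathrm{Herm}^+(3,\mathbb O)$ is a direct factor of $\mathcal P_{\mathcal G}^\Gamma$ for some graph $\mathcal G$ and some $\Gamma\subset\mathrm{Aut}(\mathcal G)$.*

## 3. Matrix realization and the hereditary condition

We use Ishi's matrix realizations [15], as in [3, Section 3]. Let $W_1,\dots,W_r$ be Euclidean spaces of dimensions $n_1,\dots,n_r\ge1$. Let $V$ be a family of subspaces $V_{lk}\subset\mathrm{Hom}(W_k,W_l)$, $k<l$, such that

- (V1) $BB^\top\in\mathbb RI$ for $B\in V_{lk}$;
- (V2) $V_{lj}V_{kj}^\top\subset V_{lk}$ for $j<k<l$;
- (V3) $V_{lk}V_{kj}\subset V_{lj}$ for $j<k<l$.

Let $\mathcal Z_V$ consist of the symmetric block matrices with scalar diagonal blocks and $(l,k)$-block in $V_{lk}$. Its positive definite elements form a homogeneous cone $\mathcal P_V$. They are the matrices $TT^\top$ with $T$ lower triangular, $T_{kk}=t_kI$, $t_k>0$, and $T_{lk}\in V_{lk}$.

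We equip $V_{lk}$ with the inner product $(B|B')=n_l^{-1}\mathrm{tr}\,BB'^\top$. Then $V$ is a graded algebra, $|CB|=|C||B|$ by (V1), and $\mathcal P_V=\Omega(V)$. Up to normalization of the inner products, $V$ is Vinberg's $N$-algebra of $\mathcal P_V$. We need the following known facts.

- (F1) Every homogeneous cone is isomorphic to some $\mathcal P_V$ [15].
- (F2) If $\mathcal P_V\cong\mathcal P_{V'}$, then $V\cong V'$ as graded algebras [13, Chapter III]; see also [8].
- (F3) The dual of $\mathcal P_V$ is isomorphic to $\Omega(V^{\mathrm{op}})$, where $V^{\mathrm{op}}$ has the reversed order of indices and the reversed product [13, Chapter III].
- (F4) Every face of $\mathcal P_V$ is isomorphic to $\mathcal P_{V'}$, where $V'$ is the restriction of $V$ to a subset of the indices [16, Theorem 3.8], [17, Section 3.1].

We consider one further condition on a graded algebra $N$.

- (H) There are algebras $K_k\cong\mathbb R,\mathbb C$ or $\mathbb H$ making each $N_{lk}$, with its given inner product, a Euclidean $K_l$–$K_k$-bimodule, such that the products induce isometric bimodule embeddings $N_{lk}\otimes_{K_k}N_{kj}\to N_{lj}$.

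Each $N(S)$ satisfies (H). The condition is preserved by isomorphism and by restriction to a subset of the indices.

**Lemma 1.** *If $V$ satisfies* (V1)–(V3) *and* (H), *then $V\cong N(S)$ for the species given by the $K_k$ and*
$$
M_{lk}=V_{lk}\Big/\sum_{k<m<l}V_{lm}V_{mk}.
$$

*Proof.* Identify $M_{lk}$ with the orthogonal complement of the denominator, which is a sub-bimodule. Induction on $l-j$ gives
$$
V_{lj}=M_{lj}+\sum_{j<k<l}V_{lk}M_{kj}.\tag{2}
$$
Let $j<k<m$, $B\in V_{kj}$ and $B'\in M_{mj}$. By (V2), $B'B^\top\in V_{mk}$. For every $C\in V_{mk}$ we have $(B'B^\top|C)=(B'|CB)=0$. Hence $B'B^\top=0$, and so the summands in (2) are mutually orthogonal.

By (H), $V_{lj}$ is therefore the orthogonal sum of $M_{lj}$ and the $V_{lk}\otimes_{K_k}M_{kj}$. The spaces $A_{lj}$ obey the same recursion. By induction, the multiplication maps $A_{lj}\to V_{lj}$ are isometric bimodule isomorphisms, and they preserve products. ∎

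## 4. The species of a model

A *forest presentation* of $\mathcal G$ is a partition of its vertices into nonempty classes $[t]$, indexed by a partially ordered set $\mathcal T$, with two properties. The nodes above any given node form a chain. Two distinct vertices are adjacent exactly when their classes are equal or comparable.

A graph is homogeneous if and only if it has a forest presentation. In that case one such presentation is given by the classes of vertices with equal closed neighborhoods, ordered by inclusion of these neighborhoods [2, Section 2]. This presentation is preserved by $\mathrm{Aut}(\mathcal G)$.

Let $\Gamma$ be a signed symmetry group of $\mathcal G$, and fix any forest presentation preserved by $\Gamma$. Write $F_t=\mathbb R^{[t]}\subset\mathbb R^p$, and let $\Gamma^t$ be the stabilizer of $t$. The *depth* of $t$ is the number of nodes strictly above it. If $t\preceq s$, then $s$ is the only node of its depth above $t$, so $\Gamma^t\subset\Gamma^s$.

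Choose a set $\mathcal T_0$ of orbit representatives that contains every node above each of its members. This can be done by induction on depth, taking in each orbit a node whose parent has already been chosen. Split each $F_t$, $t\in\mathcal T_0$, orthogonally into irreducible real $\Gamma^t$-modules. List all the summands as $E_1,\dots,E_r$, with $E_k\subset F_{t_k}$, so that the depth of $t_k$ is nonincreasing in $k$.

Put $\Gamma_k=\Gamma^{t_k}$ and, for $k\le l$,
$$
H_{lk}=\begin{cases}\mathrm{Hom}_{\Gamma_k}(E_k,E_l)&\text{if }t_k\preceq t_l,\\ 0&\text{otherwise.}\end{cases}
$$
By Schur's lemma and Frobenius' theorem, the following data form a species, which we call the *branching species* of the model:
$$
K_k=H_{kk},\qquad M_{lk}=H_{lk}\Big/\sum_{k<m<l}H_{lm}H_{mk}.
$$
Finally, put $W_k=\bigoplus_{g\in\Gamma/\Gamma_k}gE_k$. Then $\mathbb R^p$ is the orthogonal sum of $W_1,\dots,W_r$.

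**Theorem 5.** *With respect to this decomposition, $\mathcal Z_{\mathcal G}^\Gamma=\mathcal Z_V$ for a family $V$ satisfying* (V1)–(V3) *and* (H), *with $V_{lk}\cong H_{lk}$. Moreover $V\cong N(S)$ and $\mathcal P_{\mathcal G}^\Gamma\cong\Omega(S)$, where $S$ is the branching species.*

For permutation groups, the existence of a family satisfying (V1)–(V3) is [3, Theorem 3], whose proof is omitted there. The new content is (H) and the identification of $V$.

*Proof.* Let $\mathcal C$ be the space of all matrices commuting with $\Gamma$ whose $(s,t)$-block vanishes unless $s\preceq t$ or $s\succeq t$. It is closed under transposition, and its symmetric part is $\mathcal Z_{\mathcal G}^\Gamma$. Let $\mathcal L\subset\mathcal C$ consist of the matrices whose $(s,t)$-block vanishes unless $s\succeq t$. Then $\mathcal L\mathcal L\subset\mathcal L$. Also $\mathcal L\mathcal L^\top\subset\mathcal C$, because two nodes above a common node are comparable.

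The orthogonal projection $\pi_k$ onto $W_k$ commutes with $\Gamma$ and preserves every $F_t$. Hence $V_{lk}:=\pi_l\mathcal C\pi_k$, $k\le l$, is contained in $\mathcal C$. If an element of $V_{lk}$ has a nonzero $(s,t)$-block, then $s$ is comparable with $t$ and is no deeper than $t$. Thus $V_{lk}\subset\mathcal L$, and
$$
V_{lk}V_{kj}\subset V_{lj},\qquad V_{lj}V_{kj}^\top\subset V_{lk}\qquad\text{for all } j\le k\le l.\tag{3}
$$

Since $W_k$ is induced from $E_k$, restriction to $E_k$ identifies $\mathrm{Hom}_\Gamma(W_k,W_l)$ with $\mathrm{Hom}_{\Gamma_k}(E_k,W_l)$. Such a map belongs to $\mathcal L$ exactly when it sends $E_k$ into $W_l\cap\bigoplus_{s\succeq t_k}F_s$. All the nodes $s$ here lie in $\mathcal T_0$. The intersection is therefore $E_l$ if $t_k\preceq t_l$, and zero otherwise. This gives isomorphisms $V_{lk}\cong H_{lk}$ compatible with products.

In particular $V_{kk}\cong K_k$ is a division algebra. A symmetric element of $V_{kk}$ is scalar, because subtracting an eigenvalue makes it singular. Together with (3), this proves (V1)–(V3) and $\mathcal Z_{\mathcal G}^\Gamma=\mathcal Z_V$.

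For $u\in V_{kk}$ we have $uu^\top=(u|u)I$. So $(u|u)$ is multiplicative and is the usual squared norm on $K_k$, and the scalars of norm one are orthogonal matrices. Hence each $V_{lk}$ is a Euclidean bimodule.

Let $j<k<l$, $C,C'\in V_{lk}$ and $B,B'\in V_{kj}$. By (3), $BB'^\top$ lies in $V_{kk}$. Its expansion in an orthonormal basis is $BB'^\top=\sum_u(B|uB')\,u$. Therefore
$$
(CB|C'B')=(CBB'^\top|C')=\sum_u(Cu|C')(B|uB').
$$
This is (1), so (H) holds. Lemma 1 gives the last assertion. ∎

Theorem 5 also supplies the constants in the gamma integral of [3, Theorem 2]. If $\chi_k$ is the character of $E_k$, they are
$$
n_k=[\Gamma:\Gamma_k]\,\chi_k(1),\qquad q_k=\sum_{l>k}\dim V_{lk}=\sum_{l>k,\ t_l\succeq t_k}\frac1{|\Gamma_k|}\sum_{g\in\Gamma_k}\chi_k(g)\chi_l(g).
$$

**Remark.** If $\Gamma\subset\mathrm{Aut}(\mathcal G)$, each $F_t$ contains the trivial module. Suppose $r=2$. Then either $E_1$ and $E_2$ are both trivial, or $\Gamma_1=\Gamma_2$ and one of them is trivial. In both cases $\dim V_{21}\le1$. By (F2), a Lorentz cone of dimension at least 4 is therefore never the whole cone $\mathcal P_{\mathcal G}^\Gamma$ of a permutation model on a homogeneous graph. It is nevertheless hereditary by Theorem 3.

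## 5. Realization of a species

**Theorem 6.** *Every species is the branching species of a homogeneous graph with a signed symmetry group, for a suitable forest presentation.*

*Proof.* Call a set $\{\pm e_1,\dots,\pm e_n\}$ a *frame* if $e_1,\dots,e_n$ is an orthonormal basis. The standard frames
$$
\{\pm1\}\subset\mathbb R,\qquad\{\pm1,\pm \mathbf i\}\subset\mathbb C,\qquad\{\pm1,\pm \mathbf i,\pm \mathbf j,\pm \mathbf k\}\subset\mathbb H
$$
are groups. Let $U_k$ denote the one in $K_k$.

*Step 1: frames.* The algebra $K_l\otimes_{\mathbb R}K_k^{\mathrm{op}}$ is one of $\mathbb R$, $\mathbb C$, $\mathbb H$, $\mathbb C\times\mathbb C$, $\mathrm{Mat}(2,\mathbb C)$ and $\mathrm{Mat}(4,\mathbb R)$. Thus $M_{lk}$ is a direct sum of simple bimodules. Each of them is the larger of $K_l$ and $K_k$, with the actions given by $\mathbb R\subset\mathbb C\subset\mathbb H$, except that one action may be conjugated when $K_l=K_k=\mathbb C$. Hence $M_{lk}$ has a frame $Y_{lk}$ stable under $U_l$ and $U_k$.

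Consider the left $K_l$-modules
$$
E_l:=\bigoplus_{k\le l}A_{lk}=K_l\oplus\bigoplus_{m<l}M_{lm}\otimes_{K_m}E_m,\tag{4}
$$
and define recursively
$$
X_l=U_l\cup\bigcup_{m<l}\{y\otimes x:\ y\in Y_{lm},\ x\in X_m\}.
$$
The group $U_m$ acts freely on any $U_m$-stable frame, and representatives of its orbits form a $K_m$-basis. By the remark following (1), $X_l$ is a $U_l$-stable frame of $E_l$.

*Step 2: groups.* Let $B_l$ be the finite group of $K_l$-linear maps of $E_l$ that permute $X_l$. In a $K_l$-basis taken from $X_l$, it is the group of all monomial matrices with nonzero entries in $U_l$. Changing the sign of one entry and subtracting shows that its real span is $\mathrm{End}_{K_l}(E_l)$. So $E_l$ is an irreducible real $B_l$-module with commutant $K_l$.

Put $\Gamma=B_1\times\dots\times B_r$, and let $g\in\Gamma$ act on $E_l$ by its component $g_l$. Using (4), define homomorphisms $\theta_l:\Gamma\to B_l$ and subgroups $\Gamma_k$ by
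$$
\theta_l(g)=\mathrm{id}_{K_l}\oplus\bigoplus_{m<l}(\mathrm{id}\otimes g_m),\qquad
\Gamma_k=\{g\in\Gamma:\ g_l=\theta_l(g)\text{ for all }l>k\}.
$$
Then $\Gamma_1\subset\dots\subset\Gamma_r=\Gamma$. In an element of $\Gamma_k$, the components $g_1,\dots,g_k$ are arbitrary and determine the others. In particular $E_k$ is irreducible under $\Gamma_k$.

*Step 3: branching.* We claim that left multiplication in $A$ gives bijections
$$
A_{lk}\longrightarrow\mathrm{Hom}_{\Gamma_k}(E_k,E_l)\qquad(k\le l).\tag{5}
$$
Injectivity is clear, because $1\in E_k$. We identify the image by induction on $l$; the case $l=k$ is Step 2.

For $l>k$, (4) is a decomposition of $\Gamma_k$-modules. Take $z\in\Gamma_k$ with $z_1=\dots=z_{k-1}=1$ and $z_k=-1$. It acts as $-1$ on $E_k$. It acts trivially on the summand $K_l$ and on the summands with $m<k$. An equivariant map from $E_k$ therefore has no component in these summands.

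For $k\le m<l$, choose a right $K_m$-basis $(a_s)$ of $M_{lm}$. Then $M_{lm}\otimes E_m=\bigoplus_sa_s\otimes E_m$. By induction, the equivariant maps into this summand are exactly the maps $v\mapsto\sum_sa_s\otimes c_sv$ with $c_s\in A_{mk}$. Since $A_{lk}=\bigoplus_{k\le m<l}M_{lm}\otimes_{K_m}A_{mk}$, the claim follows.

*Step 4: the graph.* Let $\mathcal T$ consist of the pairs $(k,c)$ with $c\in\Gamma/\Gamma_k$. Put $(k,c)\preceq(l,c')$ if $k\le l$ and $c\subset c'$. The nodes above any node form a chain. Attach a copy of $E_k$ to each node $(k,c)$, with one vertex for each pair $\pm x$ in $X_k$. This is a forest presentation of a homogeneous graph. The action
$$
g\cdot(k,c,v)=(k,gc,g_kv)\qquad(v\in E_k)
$$
makes $\Gamma$ a signed symmetry group preserving the presentation.

Take $\mathcal T_0=\{(k,\Gamma_k):1\le k\le r\}$. The groups and irreducible modules of Section 4 are then the $\Gamma_k$ and $E_k$ above. By (5), the algebra $\bigoplus H_{lk}$ is $A$, so the branching species is $S$. ∎

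It remains to remove the signs. For a signed symmetry group $\Gamma$ of any graph $\mathcal G$, let $\Gamma_{\mathrm{abs}}$ be the underlying permutation group. Let $\widetilde{\mathcal G}$ have the $2p$ vertices $\pm e_i$, with distinct vertices $\pm e_i$ and $\pm e_j$ adjacent when $i=j$ or $i\sim j$. The group $\widetilde\Gamma=\{\pm g:g\in\Gamma\}$ acts on $\widetilde{\mathcal G}$ by automorphisms.

**Lemma 2.** *One has $\mathcal P_{\widetilde{\mathcal G}}^{\widetilde\Gamma}\cong\mathcal P_{\mathcal G}^\Gamma\times\mathcal P_{\mathcal G}^{\Gamma_{\mathrm{abs}}}$. If $\mathcal G$ is homogeneous, or decomposable, then so is $\widetilde{\mathcal G}$.*

*Proof.* The symmetric matrices with the zero pattern of $\widetilde{\mathcal G}$ that are invariant under the exchange of all $e_i$ with $-e_i$ are
$$
\begin{pmatrix}a&b\\b&a\end{pmatrix},
$$
where $a$ and $b$ are symmetric with the zero pattern of $\mathcal G$. Such a matrix acts as $a-b$ on odd vectors and as $a+b$ on even vectors. It is $\widetilde\Gamma$-invariant exactly when $a-b\in\mathcal Z_{\mathcal G}^\Gamma$ and $a+b\in\mathcal Z_{\mathcal G}^{\Gamma_{\mathrm{abs}}}$. This proves the first assertion.

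The vertices $e_i$ and $-e_i$ have the same closed neighborhood. They cannot both lie on an induced path with four vertices or on an induced cycle of length at least four. Any such path or cycle therefore projects to one in $\mathcal G$. ∎

In the doubled model, the differences and the sums of the paired variables are independent. The cone $\mathcal P_{\mathcal G}^\Gamma$ parametrizes the law of the differences.

*Proof of Theorem 1.* Theorems 5 and 6 show that every $N(S)$ is isomorphic to a family $V$ satisfying (V1)–(V3), so $\Omega(S)$ is a homogeneous cone. They also give (a)⇒(b). Lemma 2 gives (b)⇒(c). A direct factor is isomorphic to a face, so (c)⇒(d). If (d) holds, then by Theorem 5 and (F4) we have $\Omega\cong\mathcal P_{V'}$ with $V'$ satisfying (H). Lemma 1 gives (a). ∎

## 6. Classification of hereditary cones

Since every $N(S)$ has a matrix realization, (F2) and (F3) apply to it. In particular, (F2) and Lemma 1 show that $\mathcal P_V$ is hereditary if and only if $V$ satisfies (H).

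*Proof of Theorem 2.* The nonzero tensor products in $N(S)$ are taken only at inner indices, so reduction does not change $N(S)$. Isomorphic species have isomorphic graded algebras, by the uniqueness of the Euclidean structures. This proves sufficiency.

Conversely, (F2) gives an isomorphism $\phi:N(S)\to N(S')$, with index permutation $\sigma$. The space $M_{lk}$ is the orthogonal complement of the products in $A_{lk}$. So $\phi$ maps it onto $M'_{\sigma(l)\sigma(k)}$, and $\sigma$ matches the inner indices.

Fix an inner index $k$, and put $L=\bigoplus_lM_{lk}$ and $R=\bigoplus_jM_{kj}$. Multiplication embeds $L\otimes_{K_k}R$ in $N(S)$. Consider the pairs of real linear maps $\alpha:L\to L$ and $\beta:R\to R$ satisfying
$$
\alpha(a)\,b=a\,\beta(b)\qquad(a\in L,\ b\in R).
$$
For nonzero $a$ and $b$, extend $a$ to a $K_k$-basis of $L$ and compare coefficients. This gives $\alpha(a)=au$ and $\beta(b)=ub$ for some $u\in K_k$. The first equation shows that $u$ is independent of $b$, and the second that it is independent of $a$. Hence these pairs are exactly the multiplications by elements of $K_k$.

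The map $\phi$ carries such pairs to the corresponding pairs for $S'$. It therefore induces an algebra isomorphism $K_k\to K'_{\sigma(k)}$ compatible with all the actions. So the reductions are isomorphic. ∎

*Proof of Theorem 3.* (i) Replacing $u$ by $\bar u$ in (1) turns its right-hand side into $\sum_u(ub|b')(a|a'u)$. Thus $N(S)^{\mathrm{op}}$ is the graded algebra of the opposite species, and (F3) gives the first assertion. Next, $\dim\Omega(S)\ge r+\sum\dim M_{lk}$. By Step 1 of the proof of Theorem 6, there are only finitely many bimodules of each dimension. This gives the second assertion.

(ii) We first note that $\Omega_\lambda$ is homogeneous. Take $W_1=N_{31}$, $W_2=N_{32}$ and $W_3=\mathbb R$. Let $V_{31}$ and $V_{32}$ consist of all row vectors, and let $V_{21}$ consist of the transposes of the maps $a\mapsto ab$, $b\in N_{21}$. Then (V1)–(V3) hold and $V\cong N$.

By (F1), it suffices to consider cones $\mathcal P_V$ of dimension at most 11. For $j<k<l$, $a,a'\in V_{lk}$ and $b,b'\in V_{kj}$, put
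$$
\omega(a,a';b,b')=(ab|a'b')-(a|a')(b|b').
$$
Polarizing $|ab|=|a||b|$ shows that $\omega$ is alternating in $(a,a')$ and in $(b,b')$. It therefore vanishes unless $V_{lk}$ and $V_{kj}$ both have dimension at least 2. Call such a triple of indices *thick*. If no triple is thick, then (H) holds with all $K_k=\mathbb R$.

Whenever $V_{lk}$ and $V_{kj}$ are nonzero, the identity $|ab|=|a||b|$ gives
$$
\dim V_{lj}\ge\max(\dim V_{lk},\dim V_{kj}).\tag{6}
$$
Two thick triples would involve at least four indices and at least five spaces of dimension at least 2. The total dimension would then be at least 14. So we may assume that exactly one triple $j<k<l$ is thick.

If $V_{lk}$ or $V_{kj}$ had dimension at least 3, then (6) and the bound 11 would force their dimensions to be 2 and 3, with $\dim V_{lj}=3$. Multiplication would give a two-dimensional space of real $3\times3$ matrices with all nonzero elements invertible. This is impossible, since a real binary cubic form has a nontrivial zero. So both spaces have dimension 2.

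Choose orthonormal bases $a_1,a_2$ of $V_{lk}$ and $b_1,b_2$ of $V_{kj}$ such that $\lambda:=-\omega(a_1,a_2;b_1,b_2)\ge0$. The Gram matrix of $a_1b_1,\ a_2b_2,\ a_1b_2,\ a_2b_1$ is
$$
\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix}\oplus\begin{pmatrix}1&\lambda\\\lambda&1\end{pmatrix},\tag{7}
$$
so $\lambda\le1$.

Suppose $\lambda=1$. Identify both bases with $1,i\in\mathbb C$. By (7), the product induces an isometric embedding of $V_{lk}\otimes_{\mathbb C}V_{kj}$. If another space $V_{mk}$ or $V_{km}$ were nonzero, then (6) would give $\dim V_{mj}\ge2$ or $\dim V_{lm}\ge2$ respectively. The total dimension would be at least $9+1+1+2=13$. So no such space exists, and by (6) no other nonzero product involves the index $k$. Thus (H) holds with $K_k=\mathbb C$ and all other algebras equal to $\mathbb R$.

Suppose $\lambda<1$. Then $\dim V_{lj}=4$ and $r=3$, and (7) determines $V$ up to isomorphism. Hence $\mathcal P_V\cong\Omega_\lambda$. For $\lambda=0$, condition (H) holds with all $K_k=\mathbb R$.

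Finally, (H) fails for $\Omega_\lambda$ when $0<\lambda<1$. Indeed, $K_2=\mathbb R$ requires $\lambda=0$. The choice $K_2=\mathbb C$ requires the products to span a space of dimension 2, so that $\lambda=1$. The algebra $\mathbb H$ cannot act on a space of dimension 2.

(iii) The irreducible symmetric cones are the cones $\mathrm{Herm}^+(r,K)$ with $K=\mathbb R,\mathbb C,\mathbb H$, the Lorentz cones, and $\mathrm{Herm}^+(3,\mathbb O)$ [18]. The first come from $K_k=M_{k+1,k}=K$, with all other bimodules zero. The Lorentz cone of dimension $m+2$ comes from the quiver with two vertices and $m$ parallel arrows.

The graded algebra of $\mathrm{Herm}^+(3,\mathbb O)$ has $N_{21}=N_{32}=N_{31}=\mathbb O$ with the octonion product. Condition (H) would give $8\ge64/\dim K_2\ge16$, which is false. ∎

## 7. Non-homogeneous graphs

By Lemma 2, it suffices to realize the cones of Theorem 4 with signed symmetry groups. In both constructions the vertices are the coordinate lines of $W_1\oplus W_2\oplus W_3$.

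*Proof of Theorem 4.* (i) Let $\Gamma=\mathrm{SL}(2,\mathbb F_q)$, and let $\chi$ be the Legendre symbol, so that $\chi(-1)=-1$ and $\chi(0)=0$. Let $E$ be the Euclidean space of dimension $q+1$ with frame $\{e_v: v\in\mathbb F_q^2\setminus\{0\}\}$, where $e_{av}=\chi(a)e_v$. Put $ge_v=e_{gv}$, and define an operator $J$ by
$$
(Je_v|e_w)=q^{-1/2}\chi(\det(v,w)).
$$
Then $J$ is skew-symmetric and commutes with $\Gamma$. Since $\Gamma$ is doubly transitive on lines, its commutant has dimension at most 2 and equals $\mathbb RI+\mathbb RJ$. The matrix $J^\top J$ is a symmetric element of the commutant with unit diagonal. Hence $J^2=-I$, and the commutant is $\mathbb C$.

Let $h_a=\mathrm{diag}(a,a^{-1})$, and put
$$
L=\{u\in E:\ h_au=\chi(a)u\text{ for all }a\neq0\}.
$$
The operator $\chi(a)h_a$ fixes $e_{(0,1)}$ and sends $e_{(1,t)}$ to $e_{(1,a^{-2}t)}$. These basis vectors form four orbits, so $\dim L=4$. The space $L$ is $J$-stable and contains $L_0=\mathbb Re_{(1,0)}+\mathbb Re_{(0,1)}$.

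Let $W_1$ have the frame $\{f_g:g\in\Gamma\}$, where $f_{gh_a}=\chi(a)f_g$, with the action $g'f_g=f_{g'g}$. The equivariant maps $W_1\to E$ are the maps $\hat u:f_g\mapsto gu$ with $u\in L$. The inner product $(\hat u|\hat u')$ is a fixed positive multiple of $(u|u')$.

Take $W_2=W_3=E$, and let their vertices form one clique. Join $f_g$ to every vertex of $W_3$ and to the two vertices $e_{g(1,0)}$ and $e_{g(0,1)}$ of $W_2$. The vertex set is the union of a clique and an independent set, so the graph is decomposable. We have $\mathcal Z_{\mathcal G}^\Gamma=\mathcal Z_V$ with
$$
V_{32}=\mathbb RI+\mathbb RJ,\qquad V_{31}=\{\hat u:u\in L\},\qquad V_{21}=\{\hat u:u\in L_0\}.
$$
Conditions (V1) and (V2) hold because the products in question lie in the commutant, and (V3) holds because $JL=L$. The dimensions are 2, 4 and 2. The parameter in (7) is $|(Je_{(1,0)}|e_{(0,1)})|=q^{-1/2}$. Hence $\mathcal P_V\cong\Omega_{1/\sqrt q}$.

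(ii) Let $\Gamma$ be the group of all signed permutations of the standard basis $e_1,\dots,e_8$ of $W_3=\mathbb O$. It contains the right multiplications $R_i$ by $e_i$, and $R_j^{-1}R_i=-R_i^{-1}R_j$ for $i\ne j$. Let $W_1$ and $W_2$ be copies of the space with frame $\{f_g:g\in\Gamma\}$, where $f_{-g}=-f_g$, with the action $g'f_g=f_{g'g}$.

Join every vertex of $W_3$ to every vertex of $W_1$ and $W_2$. Join $f_g\in W_1$ to the eight vertices $f_{gR_i}\in W_2$. There are no other edges. Then $\mathcal Z_{\mathcal G}^\Gamma=\mathcal Z_V$, where $V_{31}$ and $V_{32}$ consist of all equivariant maps, namely the $c_v$ below, and $V_{21}$ consists of the $b_w$:
$$
c_v:f_g\mapsto gv,\qquad b_w:f_g\mapsto\sum_iw_if_{gR_i}\qquad(v,w\in\mathbb O).
$$
The relations among the $R_i$ give $b_wb_w^\top=|w|^2I$. The commutant of $\Gamma$ on $\mathbb O$ is $\mathbb R$, so $c_vc_v^\top=\kappa|v|^2I$ for a constant $\kappa>0$. Thus (V1) holds. Conditions (V2) and (V3) hold because $V_{32}$ and $V_{31}$ contain all equivariant maps.

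Finally, $c_vb_w=c_{vw}$. After rescaling the $c_v$ by $\kappa^{-1/2}$, we see that $V$ is the graded algebra of $\mathrm{Herm}^+(3,\mathbb O)$. ∎

## 8. Toy examples

The butterfly graph of [3] consists of the triangles $123$ and $345$. Its forest has the root $\{3\}$ and the leaves $\{1,2\}$ and $\{4,5\}$. For each subgroup, all the modules $E_k$ are one-dimensional, so the branching species is a quiver. With the subgroups numbered as in [3, Section 4], Theorem 5 gives the following table.

| Groups | Quiver | Dimension |
|---|---|---|
| $\Gamma_1$ | $\bullet\to\bullet\to\bullet\leftarrow\bullet\leftarrow\bullet$ | 11 |
| $\Gamma_2,\Gamma_4$ | $\bullet\qquad\bullet\to\bullet\leftarrow\bullet\leftarrow\bullet$ | 9 |
| $\Gamma_6,\Gamma_8$ | $\bullet\qquad\bullet\qquad\bullet\to\bullet\leftarrow\bullet$ | 7 |
| $\Gamma_3,\Gamma_5$ | $\bullet\to\bullet\to\bullet$ | 6 |
| $\Gamma_7,\Gamma_9,\Gamma_{10}$ | $\bullet\qquad\bullet\to\bullet$ | 4 |

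At most one arrow leaves each vertex of these quivers. They are rooted forests, so the same cones also arise without symmetry.

A cone that requires symmetry appears already for $p=4$. Let $\mathcal G$ be the complete graph with the edge $12$ removed, and let $\Gamma=\langle(1\,2)(3\,4)\rangle$. The elements of $\mathcal Z_{\mathcal G}^\Gamma$, and their forms in a basis of sums and differences, are
$$
\begin{pmatrix}a&0&d&e\\0&a&e&d\\d&e&b&c\\e&d&c&b\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}a&d+e\\d+e&b+c\end{pmatrix}\oplus\begin{pmatrix}a&d-e\\d-e&b-c\end{pmatrix}.
$$
The root $\{3,4\}$ carries the trivial and the sign character of $\Gamma$. The leaf $\{1\}$ has trivial stabilizer, so its module maps to both. The quiver is $\bullet\leftarrow\bullet\to\bullet$, with $(n_k)=(2,1,1)$ and $(q_k)=(2,0,0)$.

Thus $\mathcal P_{\mathcal G}^\Gamma$ is Vinberg's five-dimensional cone, the dual of the precision cone of the path on three vertices. By Theorems 2 and 5, it is not the cone of any homogeneous graph without symmetry, nor of any complete graph with symmetry.
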